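\documentclass[12pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\braket}[2]{\langle #1 | #2 \rangle}
\newcommand{\ketbra}[2]{| #1 \rangle\!\langle #2 |}

\title{\textbf{Dimension Independent Shadow Tomography\\ by Leaving One Copy Out}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Sinha's theorem that $O(\sqrt m\log(1/\delta)/\epsilon^2)$ copies of a quantum state of any dimension suffice to estimate $m$ acceptance probabilities, each with additive error $\epsilon$ and failure probability $\delta$, by circuits that are small, tolerate measurement noise, and can be made read-once or run with $O(1)$ ancilla qubits. We compare the algorithm with a run in which one copy is never touched. A one-line identity shows that the two runs stay close, and this bounds the error directly. No commutator expansion, martingale or Efron--Stein decomposition is needed. The same argument also proves the $O(\sqrt m/\epsilon^2)$ bound of Chen, O'Donnell, Pelecanos and Wright for adaptively chosen measurements.
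\end{abstract}

\section{Introduction}

Suppose that we can sample from an unknown distribution, and want the probabilities of $m$ events to within $\epsilon$. Looking at a sample does not change it, so one set of $O(\epsilon^{-2}\log(m/\delta))$ samples serves all the events, except with probability $\delta$. For quantum states, the task becomes the following.
\begin{center}
\textit{From copies of an unknown $d$-dimensional state $\rho$, find $\mu_j=\Tr[M_j\rho]$ to within $\epsilon$,\\ for known operators $0\le M_1,\dots,M_m\le I$.}
\end{center}
This is Aaronson's \emph{shadow tomography} problem \cite{Aar}. A measurement now damages the copies that it uses, while fresh copies for every $M_j$ cost a factor of $m$. The algorithms of Aaronson \cite{Aar}, Aaronson and Rothblum \cite{AR}, and B\u{a}descu and O'Donnell \cite{BO} replace this factor by powers of $\log m$ and $\log d$.

Sinha \cite{Sin} reduced the factor to $\sqrt m$, with no dependence on $d$ and with very economical circuits. The proof writes the damaged copies as a mixture of product states, and follows the random walk of each expected value. Each step of the walk is expanded in nested commutators. The first order terms are then controlled by Azuma's inequality, and the remainders by a sub-Gaussian estimate.

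Next, Chen, O'Donnell, Pelecanos and Wright \cite{COPW} showed that $O(\sqrt m/\epsilon^2)$ copies make all the estimates accurate with probability $9/10$, even if the $M_j$ are chosen adaptively. They introduce an excitation decomposition, dual to the quantum Efron--Stein decomposition, and an associated energy. They bound the energy added by each measurement, and use an operator inequality between the squared error and the number operator to charge wrong answers to that energy.

Finally, Jeronimo, Huang and Liu \cite{JHL} and Grewal, Pelecanos, Spilecki, Tang and Wright \cite{GPSTW} obtained dimension independent bounds that are polylogarithmic in $m$, through minimax arguments that do not give efficient circuits. Li \cite{Li} obtained such a bound in polynomial time, with a much more elaborate algorithm based on feedback and online learning. These three results use fewer copies for large $m$, but their main theorems do not include Sinha's gate and ancilla bounds. So, how much analysis does Sinha's theorem really need?

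Very little, as it turns out. We prove it in the following form.

\begin{theorem}\label{thm_main}
Let $0<\epsilon,\delta\le\frac12$. There is an algorithm that, given POVM elements $M_1,\dots,M_m$ and $n=O\big(\frac{\sqrt m}{\epsilon^2}\log\frac1\delta\big)$ copies of $\rho$, outputs $y_1,\dots,y_m$ such that
\[\Pr\big[\,|y_j-\Tr[M_j\rho]|>\epsilon\,\big]\le\delta\qquad\text{for every }j.\]
Given circuits of size $S_j\ge1$ for the $M_j$, it has implementations with the following properties.
\begin{itemize}
\item The circuit has size $O\big(nm/\epsilon^2+n\sum_j S_j\big)$.
\item It can be made read-once, holding one copy of $\rho$ at a time, with $O(m/\epsilon^2)$ additional qubits.
\item With mid-circuit measurements, it can be run with one ancilla qubit and $O\big(\frac n{\epsilon^2}\sum_j S_j\big)$ gates, or with $O(\log n)$ ancilla qubits and the size bound of the first item.
\item The classical post-processing consists of averages, $\arcsin$ and medians.
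\item In every implementation, if at most a fraction $\beta$ of the bits measured for $M_j$ are misreported, the guarantee for $y_j$ holds with $\epsilon+16\beta$ in place of $\epsilon$.
\end{itemize}
\end{theorem}

This is \cite[Theorem 1.1]{Sin}, with the explicit logarithmic factors removed from the gate bounds and from the read-once memory. As in that work, the workspace of the circuits for the $M_j$ is not counted, and $\delta$ is the failure probability of each estimate \cite[Theorem 3.2]{Sin}. Replacing $\delta$ by $\delta/m$ makes all the estimates accurate together. In Appendix \ref{sec_low_mem} we apply the same argument to a different ancilla register. This gives Sinha's variant with $O(m\log n)$ memory, as well as the theorem of \cite{COPW} quoted above.

Our circuit is Sinha's, with slightly different angles, run on several batches and followed by a median. What is new is the analysis. It consists of a variance computation for $k$ coin flips (Lemma \ref{lem_sample}), an identity for one inner product (Lemma \ref{lem_skip}), and linearity of expectation. Both \cite{Sin} and \cite{COPW} prove a concentration bound for the sample mean of the damaged copies, and have to decompose their joint state in order to do so. We need neither the bound nor a decomposition.

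\paragraph{Other related works:} The idea that an algorithm which barely depends on any one sample cannot overfit comes from learning theory; see Bousquet and Elisseeff \cite{BE}. Our use of it is modelled on the monitor argument of Bassily et al.\ \cite{BNSSSU}. See also \cite{FS} for leave-one-out stability and \cite{CGRSS} for stability of quantum learners. Tracking the distance or inner product between two runs is familiar from quantum query lower bounds \cite{BBBV,Amb}. The closest earlier statement to Lemma \ref{lem_skip} is the energy bound of \cite{COPW}: their energy is the average infidelity of a single purified copy, and they show that it grows additively. Taking medians is standard, and is used for shadows in \cite{HKP}.

\section{Preliminaries}\label{sec_prelim}

\paragraph{Quantum information notation.} We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $P^{(t)}$ for an operator $P$ acting on copy $t$. Circuits consist of one- and two-qubit gates, and a measured qubit may be reset and reused. If $u,v$ are unit vectors and $\norm B\le1$, then
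\begin{equation}\label{eq_close}
|\bra uB\ket u-\bra vB\ket v|=|\bra{u-v}B\ket u+\bra vB\ket{u-v}|\le2\norm{u-v}.
\end{equation}

We make two standard reductions. First, as in \cite{Sin}, we replace each $M_j$ by a projector $P_j$. A circuit for $M_j$ applies a unitary $C_j$ to $\rho$ and a workspace in state $\ket{0\cdots0}$, and then reads an output qubit. We regard the workspace as part of the copy and put $P_j=C_j^\dagger(\ketbra11\otimes I)C_j$. If no circuits are given, we add one qubit in state $\ket0$ to each copy and use
\[P_j=\begin{pmatrix}M_j&\sqrt{M_j(I-M_j)}\\ \sqrt{M_j(I-M_j)}&I-M_j\end{pmatrix}.\]
Second, for the analysis, we add to each copy a purifying register on which nothing acts. From now on, every copy starts in a pure state $\ket\psi$, and $\mu_j=\bra\psi P_j\ket\psi$. To \emph{measure $P$} is to perform the projective measurement $\{I-P,P\}$, with outcomes $0$ and $1$.

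\paragraph{Tail bounds.} We use Markov's inequality, and the following bound for the median step.

\begin{lemma}[Hoeffding's inequality \cite{Hoe}]\label{lem_hoeffding}
If $Z$ is a sum of $r$ independent $\{0,1\}$-valued random variables and $\eta>0$, then $\Pr[Z\ge\E Z+\eta r]\le e^{-2\eta^2r}$.
\end{lemma}

\section{The Algorithm}

The algorithm works on a batch of $b$ copies. It performs one round for each $P_j$, and each round couples the whole batch to a fresh ancilla register, which we call a \emph{pointer}.

\subsection{Main idea}

Imagine measuring $P_j$ on every copy just after round $j$. The estimate is close to the average of these outcomes, whatever the earlier rounds did to the batch. So if the estimate tends to be far from $\mu_j$, the sign of its error must be correlated with the outcome on some copy. There would be no such correlation if the algorithm had skipped that copy. It therefore suffices to show that skipping one copy hardly changes the final state.

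\subsection{Estimation for one measurement}

A pointer consists of $k$ qubits, initially in the state $\ket\phi=\ket+^{\otimes k}$. Let $R$ rotate each of them by the angle $\frac1{2b}$, that is,
\[R=\begin{pmatrix}\cos\frac1{2b}&-\sin\frac1{2b}\\[2pt] \sin\frac1{2b}&\cos\frac1{2b}\end{pmatrix}^{\otimes k}.\]
\emph{Round $j$} applies, for $t=1,\dots,b$, the controlled rotation
\begin{equation}\label{eq_gate}
G_{j,t}=\big(I-P_j^{(t)}\big)\otimes I+P_j^{(t)}\otimes R
\end{equation}
to copy $t$ and pointer $j$. Gates on different copies commute, since they act on a common pointer only through powers of $R$.

We then measure the pointer in the computational basis. If $f$ is the fraction of $1$'s, the estimate is $\hat\mu_j=g(2f-1)$, where $g(x)$ is the $\arcsin$ of the point of $[0,\sin1]$ nearest to $x$. Note that $g(\sin a)=a$ for $a\in[0,1]$, and that $g$ is $2$-Lipschitz because $\cos1>\frac12$.

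\begin{lemma}\label{lem_sample}
Run round $j$ on a batch in an arbitrary state, then measure $P_j$ on every copy, and let $a$ be the average outcome. Then $\E|\hat\mu_j-a|\le2/\sqrt k$.
\end{lemma}
\begin{proof}
The measurements of $P_j$ commute with the round, so we may perform them first and condition on their outcomes. The round then rotates each pointer qubit by $a/2$. The $k$ measured bits are thus independent, and each is $1$ with probability $\sin^2(\frac\pi4+\frac a2)=\frac12(1+\sin a)$. So $2f-1$ has mean $\sin a$ and variance at most $1/k$, and $\E|\hat\mu_j-a|\le2\,\E|2f-1-\sin a|\le2/\sqrt k$.
\end{proof}

\subsection{The algorithm for $m$ measurements}

Algorithm \ref{alg} runs all $m$ rounds on the same batch, and repeats this on $r$ independent batches.

\begin{algorithm}[ht]
\caption{Shadow tomography with $n=rb$ copies}\label{alg}
\begin{algorithmic}[1]
\STATE $k\gets\lceil(24/\epsilon)^2\rceil$,\quad $b\gets\lceil k\sqrt m\,\rceil$,\quad $r\gets\lceil32\ln(1/\delta)\rceil$
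\FOR{each of $r$ fresh batches of $b$ copies}
\FOR{$j=1$ to $m$}
\STATE Prepare pointer $j$ in state $\ket\phi$ and apply $G_{j,1},\dots,G_{j,b}$.
\STATE Measure pointer $j$ and record $\hat\mu_j$.
\ENDFOR
\ENDFOR
\STATE For each $j$, output a median $y_j$ of the $r$ recorded values of $\hat\mu_j$.
\end{algorithmic}
\end{algorithm}

No gate acts on a pointer after its round, so its measurement can be postponed. We do this in the analysis, and consider a single batch.

\subsection{The perturbation caused by one copy}

The strength of the interaction with one copy is measured by $\gamma=1-\bra\phi R\ket\phi$. For our pointer,
\begin{equation}\label{eq_gamma}
0\le\gamma=1-\cos^k\frac1{2b}\le k\Big(1-\cos\frac1{2b}\Big)\le\frac k{8b^2}.
\end{equation}

\begin{lemma}\label{lem_skip}
Fix a copy $t$. Let $\ket{u_j}$ be the state of the batch and the first $j$ pointers after $j$ rounds. Let $\ket{v_j}$ be the corresponding state when all gates on copy $t$ are left out. Then $\norm{u_j-v_j}\le\sqrt{2j\gamma}$.
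\end{lemma}
\begin{proof}
Let $W$ be the product of the gates of round $j$ on the other copies. Then $\ket{u_j}=WG_{j,t}\ket{u_{j-1}}\ket\phi$ and $\ket{v_j}=W\ket{v_{j-1}}\ket\phi$. The unitary $W$ cancels in the inner product, so \eqref{eq_gate} gives
\begin{equation}\label{eq_key}
\braket{v_j}{u_j}=\braket{v_{j-1}}{u_{j-1}}-\gamma\,\bra{v_{j-1}}P_j^{(t)}\ket{u_{j-1}}.
\end{equation}
The inner product starts at $1$ and moves by at most $\gamma$ in each round. Hence $\norm{u_j-v_j}^2=2-2\,\mathrm{Re}\braket{v_j}{u_j}\le2j\gamma$.
\end{proof}

\subsection{Combining the two lemmas}

\begin{theorem}\label{thm_batch}
In each batch and for every $j$, we have $\displaystyle\E|\hat\mu_j-\mu_j|\le\frac2{\sqrt k}+\frac{\sqrt{mk}}b$.
\end{theorem}

The sample complexity in Theorem \ref{thm_main} follows at once.

\begin{corollary}\label{cor_median}
Algorithm \ref{alg} uses $O\big(\frac{\sqrt m}{\epsilon^2}\log\frac1\delta\big)$ copies. For every $j$, with probability at least $1-\delta$, fewer than $r/4$ batches have $|\hat\mu_j-\mu_j|>\epsilon$, and in that case $|y_j-\mu_j|\le\epsilon$.
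\end{corollary}
\begin{proof}
The number of copies is $rb$. The bound in Theorem \ref{thm_batch} is at most $3/\sqrt k\le\epsilon/8$, so by Markov's inequality a batch errs by more than $\epsilon$ with probability at most $1/8$. By Lemma \ref{lem_hoeffding}, the probability that at least $r/4$ batches do so is at most $e^{-r/32}\le\delta$. Finally, an interval that contains more than half of the estimates contains their median.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_batch}]
Later rounds do not affect the distribution of $\hat\mu_j$, so stop after round $j$. Measure pointer $j$, and let $s=\pm1$ be the sign of $\hat\mu_j-\mu_j$. Also measure $P_j$ on every copy, with outcomes $a_1,\dots,a_b$ and average $a$. Then
\begin{equation}\label{eq_split}
|\hat\mu_j-\mu_j|=s\,(\hat\mu_j-a)+\frac1b\sum_{t=1}^b s\,(a_t-\mu_j).
\end{equation}
By Lemma \ref{lem_sample}, the first term has expectation at most $2/\sqrt k$.

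Now fix $t$. Let $D$ be the diagonal operator on pointer $j$ that multiplies each basis state by the corresponding value of $s$, and put $B=(P_j^{(t)}-\mu_jI)\otimes D$. Then $\norm B\le1$ and $\E[s(a_t-\mu_j)]=\bra{u_j}B\ket{u_j}$. In $\ket{v_j}$, copy $t$ is still a tensor factor $\ket\psi$. Since $\bra\psi(P_j-\mu_jI)\ket\psi=0$, we have $\bra{v_j}B\ket{v_j}=0$. Therefore, by \eqref{eq_close}, Lemma \ref{lem_skip} and \eqref{eq_gamma},
\[\E[s(a_t-\mu_j)]\le2\norm{u_j-v_j}\le2\sqrt{2m\gamma}\le\frac{\sqrt{mk}}b.\]
Taking expectations in \eqref{eq_split} completes the proof.
\end{proof}

\subsection{Other properties}\label{sec_props}

It remains to check the five items of Theorem \ref{thm_main}. The rearrangements of the circuit below follow \cite{Sin}. None of them changes the distribution of the measured bits.

\paragraph{Classical post-processing:} Each $\hat\mu_j$ takes one average and one clipped $\arcsin$, and each $y_j$ takes one median.

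\paragraph{Measurement noise:} No gate depends on a reported bit, so misreported bits affect only the post-processing. Suppose that at most $\beta rk$ of the $rk$ bits for index $j$ are flipped, in any manner. At most $r/4$ batches contain more than $4\beta k$ of the flips. In every other batch $f$ moves by at most $4\beta$, so $\hat\mu_j=g(2f-1)$ moves by at most $16\beta$. On the event of Corollary \ref{cor_median}, more than half of the estimates are then within $\epsilon+16\beta$ of $\mu_j$, and so is $y_j$.

\paragraph{Gate complexity:} To apply $G_{j,t}$, apply $C_j$ to copy $t$, rotate the $k$ pointer qubits controlled on the output qubit, and apply $C_j^\dagger$. This takes $2S_j+k$ gates. Summing over all $j$ and all $n$ copies gives $O(nmk+n\sum_jS_j)$, which also covers preparing and measuring the pointers. Recall that $k=O(1/\epsilon^2)$.

\paragraph{Read-once implementation:} Gates on different copies commute, so we may sort the gates of a batch by copy. Prepare all $m$ pointers. For each $t$ in turn, receive copy $t$, apply $G_{1,t},\dots,G_{m,t}$ in this order, and discard the copy. Then measure the pointers and reset them for the next batch. This uses $mk$ additional qubits.

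\paragraph{Implementation with one ancilla qubit:} A round is a product of $k$ commuting unitaries, each acting on the batch and one pointer qubit. So a single qubit can be prepared, coupled to the batch, measured and reset $k$ times. The total size is $O(nk\sum_jS_j)$.

\paragraph{Implementation with $O(\log n)$ ancilla qubits:} If $k\le\log_2n$, reuse one pointer for all the rounds. Otherwise, in round $j$, coherently compute $\sum_tP_j^{(t)}$ in a binary counter. For each copy this takes $C_j$, a controlled increment, and $C_j^\dagger$, and an increment needs $O(\log n)$ gates and scratch qubits. Next, treat the pointer qubits one at a time, with one controlled rotation from each bit of the counter. Finally, uncompute the counter. The round costs $O(bS_j+(b+k)\log n)$ gates, which is $O(bS_j+bk)$ because $\log_2n<k\le b$. In both cases the total is $O(nmk+n\sum_jS_j)$.

\medskip
This completes the proof of Theorem \ref{thm_main}.

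\appendix
\section{Lower memory and adaptive measurements}\label{sec_low_mem}

This appendix is not needed for Theorem \ref{thm_main}. We replace the pointer by a binary counter, as in \cite[Appendix A]{Sin}, and start it in a discrete version of the cosine window of \cite{COPW}.

Let $w$ be the least power of two with $w\ge180\sqrt m/\epsilon$, let $b=\lceil2w/\epsilon\rceil$, and let $N$ be the least power of two with $N\ge b+w$. A pointer now has basis $\ket0,\dots,\ket{N-1}$, and
\[\ket\phi=\sqrt{\frac2w}\,\sum_{x=0}^{w-1}\sin\Big(\frac{\pi x}w\Big)\ket x,\qquad R\ket x=\ket{x+1\bmod N}.\]
Rounds are defined by \eqref{eq_gate} as before, and a pointer reading $x$ gives the estimate $x/b$. The unit vector $\ket\phi$ is real, and $R\ket\phi-\ket\phi$ has at most $w$ nonzero entries, each of magnitude at most $\sqrt{2/w}\cdot\pi/w$. Hence
\begin{equation}\label{eq_gamma2}
\gamma=\tfrac12\norm{R\phi-\phi}^2\le\frac{\pi^2}{w^2},\qquad\text{and so}\qquad2\sqrt{2m\gamma}\le\frac{9\sqrt m}w\le\frac\epsilon{20}.
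\end{equation}
If $P_j$ is measured on every copy after round $j$, with average outcome $a$, then the pointer has been shifted by $ab$, and its reading lies in $[ab,ab+w)$. So in place of Lemma \ref{lem_sample} we have, with certainty,
\begin{equation}\label{eq_sure}
|\hat\mu_j-a|\le w/b\le\epsilon/2.
\end{equation}

\subsection{Analysis}

\begin{theorem}[{\cite[Theorem 1.3]{COPW}}]\label{thm_online}
On one batch of $b=O(\sqrt m/\epsilon^2)$ copies, with probability at least $9/10$, all $m$ estimates have error at most $\epsilon$. This holds even if each $M_j$ is chosen after seeing the earlier estimates.
\end{theorem}
\begin{proof}
Fix any randomness used in choosing the $M_j$, and use the one-qubit dilation of Section \ref{sec_prelim}. Call an estimate \emph{wrong} if its error exceeds $\epsilon$, and let $p$ be the probability that some estimate is wrong. For the analysis, replace every projector after the first wrong estimate by $0$, so that the later rounds do nothing. This does not change $p$.

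The projector of round $j$ is now a function $P_{j,h}$ of the list $h$ of earlier pointer readings. We can still postpone all measurements, provided that we replace $P_j^{(t)}$ in \eqref{eq_gate} by $\sum_hP_{j,h}^{(t)}\otimes\ketbra hh$, acting on copy $t$ and the first $j-1$ pointers. For fixed $j$, these are commuting projectors that do not act on pointer $j$. That is all that \eqref{eq_key} uses, so Lemma \ref{lem_skip} still holds. Copy $t$ is again a tensor factor $\ket\psi$ of $\ket{v_m}$.

Let $h$ be a full list of $m$ readings. If it contains no wrong estimate, put $B_h=0$. Otherwise, let $P$, $\mu$ and $s$ be the projector, the true value and the sign of the error for the first wrong estimate, and put $B_h=s(P-\mu I)$. In both cases $\norm{B_h}\le1$ and $\bra\psi B_h\ket\psi=0$. So the operator $\sum_hB_h^{(t)}\otimes\ketbra hh$ has norm at most $1$ and expectation $0$ in $\ket{v_m}$. By \eqref{eq_close}, Lemma \ref{lem_skip} and \eqref{eq_gamma2}, its expectation in $\ket{u_m}$ is at most $\epsilon/20$. Averaging over $t$, we get
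\[\E\big[\mathbf 1_{\{\text{some estimate is wrong}\}}\cdot s\,(a-\mu)\big]\le\epsilon/20,\]
where $a$ is the average outcome of measuring $P$ on every copy at the end. If some estimate is wrong, the batch has not been touched since the first such round, and \eqref{eq_sure} gives $s(a-\mu)\ge\epsilon/2$. Thus $p\epsilon/2\le\epsilon/20$, that is, $p\le1/10$.
\end{proof}

For a fixed list $M_1,\dots,M_m$, take medians over $r$ batches as in Corollary \ref{cor_median}. Then $n=O\big(\frac{\sqrt m}{\epsilon^2}\log\frac1\delta\big)$ copies make all $m$ outputs accurate together, with probability at least $1-\delta$.

\subsection{Implementation details}

For a fixed list, the read-once ordering of Section \ref{sec_props} applies unchanged, and now uses $O(m\log n)$ additional qubits. Each gate $G_{j,t}$ costs $2S_j+O(\log n)$ elementary gates. To prepare $\ket\phi$ up to a global phase, apply the Fourier transform modulo $w$ to $(\ket1-\ket0)/\sqrt2$, and then multiply each $\ket x$ by $e^{-\ii\pi x/w}$. This takes $O(\log^2w)$ gates, so the whole circuit has size $O(nm\log n+n\sum_jS_j)$. Like the corresponding variant in \cite{Sin}, this circuit is not robust to measurement noise, since one misread high-order bit can ruin the estimate of a batch.

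\end{document}
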